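\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=red}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\stat}{stat}
\DeclareMathOperator{\emb}{emb}

\title{The Approximate Rank of Non-smooth Convex Losses\\ in Every Dimension}
\author{Claude}
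\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many fixed features are needed so that every convex $1$-Lipschitz function on the unit ball of $\R^d$ is uniformly within $\eps$ of a linear combination of them? This number, the approximate rank, governs how many statistics a forecaster must report to serve all decision makers whose losses are convex in the outcome. Gopalan et al.\ \cite{gor24} showed that it is about $\eps^{-2/3}$ for $d=1$. For $d\ge2$, the known bounds left its exponent between $2d/3$ and $d-1/3$.

We determine the exponent in every dimension: it is $\max\{2d/3,\,d-1\}$. For fixed $d$, our bounds match up to a constant when $d\le2$ and up to one factor of $\log(1/\eps)$ when $d\ge3$. The lower bound persists when $d$ grows: the rank is at least $(c/(\eps\log(1/\eps)))^{d-1}$ for an absolute constant $c$. We also determine, up to a constant in each dimension, the smallest norm with which a bounded kernel can represent these functions. As applications, we get nearly tight bounds on the number of sufficient statistics for convex decision problems, and on the dimension of single-vector embeddings for multi-vector retrieval.
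\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

A prediction is often used by many decision makers, whose losses are unknown when the predictor is trained. Omniprediction \cite{gkr22} formalizes the goal of serving all of them at once. For a binary outcome, one probability describes the whole conditional distribution. For a continuous outcome $x$, the predictor has to decide what to report. Gopalan, Okoroafor, Raghavendra, Shetty and Singhal \cite{gor24} proposed to report the expectations of a few fixed statistics $s_1(x),\dots,s_m(x)$. These are chosen so that, for every loss $\ell$ of interest and every action $a$, there are coefficients $w_i$ with
\[
\Big|\ell(a,x)-\sum_{i=1}^m w_i\,s_i(x)\Big|\le\eps\qquad\text{for all outcomes }x.
\]
The smallest possible $m$ is the \emph{approximate rank} of the class of losses. It is the inverse function of the Kolmogorov width in the uniform norm. In this paper we study it for losses that are convex and Lipschitz in an outcome $x\in\R^d$, with no smoothness assumed.

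The univariate case is well understood. Lipschitz functions need $\Theta(1/\eps)$ statistics, and \cite{gor24} showed that convexity reduces this to $\eps^{-2/3}$, up to logarithmic factors. The order $\eps^{-2/3}$ can also be obtained from the classical theory of widths of Sobolev classes \cite{kas77}. The basis of \cite{gor24} has since been used in algorithms for online omniprediction \cite{okk25} and for downstream swap regret \cite{lrs25}.

Much less is known for vector outcomes. Lu, Roth and Shi \cite{lrs25} extend the framework to $d$ dimensions. They give small bases for several specific families of losses, and use a grid of size $O(\eps^{-d})$ for general Lipschitz losses. For convex losses one can apply the univariate basis on each of $O(\eps^{-(d-1)})$ parallel lines, which lowers the exponent to $d-1/3$.

There are two known routes to a lower bound. The metric entropy of convex Lipschitz functions has order $\eps^{-d/2}$ \cite{bro76}, and the same number of features is necessary and sufficient for approximation in $L^1$ \cite{km10}. A stronger bound follows from the work of Siegel and Xu \cite{sx24} on shallow networks: approximating all ReLU neurons in $L^2$ takes $\Omega(\eps^{-2d/3})$ features. This is tight for $d=1$, which makes $2d/3$ a natural guess in general. To our knowledge, the following question has remained open for every $d\ge2$.
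\begin{quote}
\emph{How many features does convexity save in $d$ dimensions? In particular, does it save a constant fraction of the exponent, as it does for metric entropy?}
\end{quote}
Table~\ref{tab:rank} summarizes the previous bounds and our answer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $d=2$ & $d=3$ & $d\ge4$\\
\hline
Upper bound, grid \cite{lrs25} & $\eps^{-2}$ & $\eps^{-3}$ & $\eps^{-d}$\\
\hline
Upper bound, univariate basis on lines & $\eps^{-5/3}$ & $\eps^{-8/3}$ & $\eps^{-(d-1/3)}$\\
\hline
Upper bound, ours & $\eps^{-4/3}$ & $\eps^{-2}\log^3(1/\eps)$ & $\eps^{-(d-1)}\log(1/\eps)$\\
\hline\hline
Lower bound, from \cite{km10} & $\eps^{-1}$ & $\eps^{-3/2}$ & $\eps^{-d/2}$\\
\hline
Lower bound, from \cite{sx24} & $\eps^{-4/3}$ & $\eps^{-2}$ & $\eps^{-2d/3}$\\
\hline
Lower bound, ours & $\eps^{-4/3}$ & $\eps^{-2}\log^2(1/\eps)$ & $\eps^{-(d-1)}$\\
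\hline
\end{tabular}
\caption{Bounds on the approximate rank of convex $1$-Lipschitz functions of $d$ variables. Factors depending only on $d$ are omitted.}
\label{tab:rank}
\end{table}

\subsection{Our Contributions}

Let $B$ be the Euclidean unit ball of $\R^d$, and let $\F_d$ be the set of convex $1$-Lipschitz functions $f:B\to[-1,1]$. Every convex $1$-Lipschitz function on $B$ belongs to $\F_d$ after subtracting $f(0)$. We write $\rk_\eps(d)$ for the approximate rank of $\F_d$.

Our main result shows that the exponent $2d/3$ is correct only up to dimension three. From then on, convexity saves exactly one dimension.

\begin{theorem}[Approximate Rank]
\label{thm:rank}
Let $0<\eps\le1/4$ and $L=\log(1/\eps)$. With constants depending only on $d$,
\begin{align*}
\rk_\eps(d)&=\Theta(\eps^{-2d/3}) &&\text{for } d\le2,\\
\Omega(\eps^{-2}L^2)\le\rk_\eps(d)&\le O(\eps^{-2}L^3) &&\text{for } d=3.
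\end{align*}
Moreover, there are absolute constants $c,C>0$ such that for all $d\ge4$,
\[
\left(\frac{c}{\eps\min\{d,L\}}\right)^{d-1}\le\rk_\eps(d)\le\left(\frac{C}{\eps}\right)^{d-1}L.
\]
\end{theorem}

The last display does not require $\eps$ to be small in terms of $d$. In particular, at a small constant accuracy and in high dimension, the lower bound is nearly the square of $\eps^{-d/2}$. For fixed $d\ge3$, one factor of $L$ remains between our two bounds, and we do not know whether it is necessary.

Kernel methods pay for the norm of the coefficients instead of the number of features. Let $\gamma_\eps(d)$ be the smallest norm with which a kernel bounded by $1$ can approximate all of $\F_d$ within $\eps$. This is also called the approximate factorization norm. Here our bounds have no logarithmic gap.

\begin{theorem}[Kernel Norm]
\label{thm:norm}
For $0<\eps\le1/4$, with constants depending only on $d$,
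\[
\gamma_\eps(d)=
\begin{cases}
\Theta(1)& d\le2,\\
\Theta(\log(1/\eps))& d=3,\\
\Theta(\eps^{-(d-3)/2})& d\ge4.
\end{cases}
\]
\end{theorem}

We give two applications of Theorem~\ref{thm:rank}. First, the number of expectations that a forecaster must report, so that every agent with a convex Lipschitz loss can act $\eps$-optimally, has exponent $\max\{2d/3,d-1\}$ (Corollary~\ref{cor:stat}). The lower bound allows arbitrary non-linear decision rules and uses agents with two actions. Second, the same exponent governs the dimension of single-vector embeddings that reproduce the maximum inner product between a query and a set of vectors in $\R^{d+1}$ (Corollary~\ref{cor:emb}). All our results concern the size of a representation, and we make no claim about running time.

\subsection{Our Techniques}

For the upper bound, we convolve $f$ with the uniform distribution on a ball of radius $\rho$, as in randomized smoothing \cite{yns12,dbw12}. The usual estimate is that this changes $f$ by at most $\rho$ at each point. We also need to know that the change is rarely so large. By convexity it is non-negative, and its integral reduces to a boundary term of order $\rho^2$. So its $L^2$ norm is $O(\rho^{3/2})$, while the smoothing kernel has $L^2$ norm $O(\rho^{-d/2})$.

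We smooth repeatedly at dyadic radii. This writes $f$ as a sum of inner products, in which the scale $\rho$ costs $\rho^{(3-d)/2}$ in norm, and explains the transition at $d=3$. A theorem of Carl and Pajor \cite{cp88} then converts norm into dimension. For $d\le2$ we avoid the logarithm by dividing the dimension unevenly among the scales, a standard device in the theory of widths \cite{kas77}.

For the lower bound, the same smoothing estimate indicates why $L^2$ arguments stop at $2d/3$: a kink affects only a thin slab, which carries little $L^2$ mass. We therefore test the approximation only near the kink, against a signed measure that annihilates low-degree polynomials. A uniform approximation must correlate with this test. On the other hand, the Fourier slice identity shows that one feature correlates very little with a random rotation and shift of the test. This is a continuous analogue of the spectral and dual-polynomial methods for matrix rank \cite{for02,she11}.

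Kinks along hyperplanes give the exponent $d-1$, but only for $\eps$ much smaller than $1/d$. To remove this restriction we use functions of $k$ linear forms. Approximating them by polynomials takes $k$ times the degree, as is known for Lipschitz functions \cite{ns64}, while their singular region has volume about $\eps^k$. The choice $k\approx d/\log(1/\eps)$ balances these two effects.

\subsection*{Road map}
Section~\ref{sec:prelim} contains the definitions and the known results that we use. Section~\ref{sec:meta} states a general lower bound, which we apply in Section~\ref{sec:lower}. The upper bounds are proved in Section~\ref{sec:upper} and the applications in Section~\ref{sec:app}. Appendix~\ref{app:meta} proves the general lower bound.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $B^k$ for the unit ball of $\R^k$, and $v_k$ for its volume. Thus $B=B^d$. Let $\mu$ be the uniform probability measure on $B$, and let $n_\rho$ be the uniform density on the centered ball of radius $\rho$. Logarithms are natural. Unless stated otherwise, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide factors depending only on $d$.

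For a finite signed measure $\nu$, we write $\|\nu\|_1$ for its total variation norm and $\widehat\nu(\tau)=\int e^{-i\ip{\tau}{y}}\dd\nu(y)$ for its Fourier transform.

\subsection{Linear Approximation of Convex Functions}

\begin{definition}[Approximate Rank]
$\rk_\eps(d)$ is the least dimension of a linear space $V$ of bounded Borel functions on $B$ such that every $f\in\F_d$ has some $v\in V$ with $\sup_{x\in B}|f(x)-v(x)|\le\eps$.
\end{definition}

\begin{definition}[Kernel Norm]
$\gamma_\eps(d)$ is the infimum of all $R$ with the following property. There is a Borel map $\Phi$ from $B$ to the unit ball of a separable Hilbert space such that every $f\in\F_d$ has some $w$ with $\|w\|\le R$ and $\sup_{x\in B}|f(x)-\ip{w}{\Phi(x)}|\le\eps$.
\end{definition}

The constant function $1$ belongs to $\F_d$, so $\rk_\eps(d)\ge1$ and $\gamma_\eps(d)\ge3/4$ for $\eps\le1/4$. Hence, for fixed $d$, it suffices to prove lower bounds for sufficiently small $\eps$.

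We extend each $f\in\F_d$ to $\R^d$ by $x\mapsto\min_{y\in B}\{f(y)+\|x-y\|\}$. The extension is convex and $1$-Lipschitz, and its absolute value is at most $3$ on $3B$.

\subsection{Two Tools from Approximation Theory}

The first tool generalizes the bound of Kashin, Garnaev and Gluskin \cite{kas77,gg84} on the widths of the Euclidean ball.

\begin{theorem}[Carl and Pajor \cite{cp88}]
\label{thm:cp}
There is an absolute constant $C_0$ with the following property. For any vectors $\Phi_1,\dots,\Phi_N$ in the unit ball of a Hilbert space and any integer $m\ge1$, there is a subspace $E\subseteq\R^N$ of codimension less than $m$ such that
\[
\Big\|\sum_{i=1}^N\lambda_i\Phi_i\Big\|\le C_0\sqrt{\frac{\log(1+N/m)}{m}}\;\|\lambda\|_1\qquad\text{for all }\lambda\in E.
\]
\end{theorem}

For $m>N$ this is trivial, with $E=\{0\}$. We use the dual form.

\begin{corollary}
\label{cor:cp}
In the same setting, there is a subspace $V\subseteq\R^N$ of dimension less than $m$ such that, for every $w$, the vector $(\ip{w}{\Phi_i})_{i\le N}$ is within $\ell_\infty$ distance $C_0\|w\|\sqrt{\log(1+N/m)/m}$ of $V$.
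\end{corollary}

\begin{proof}
Take $V=E^\perp$. By duality, the distance equals the maximum of $\ip{w}{\sum_i\lambda_i\Phi_i}$ over $\lambda\in E$ with $\|\lambda\|_1\le1$.
\end{proof}

The second tool is Bernstein's bound on the growth of a polynomial; see \cite[Chapter 4]{dl93}.

\begin{fact}
\label{fact:bernstein}
If a univariate polynomial $p$ of degree at most $n$ satisfies $|p|\le M$ on $[-1,1]$, then for every complex $z$,
\[
|p(z)|\le M\big(|z|+\sqrt{1+|z|^2}\big)^n\le Me^{n|z|}.
\]
\end{fact}

\section{A Meta Lower Bound for Linear Approximation}
\label{sec:meta}

All our lower bounds have the same format. We choose a function $g$ of $k\le d$ variables, and consider its rotated and shifted copies $x\mapsto g(Ux-b)$. Here $b\in\R^k$, and $U$ ranges over the $k\times d$ matrices with orthonormal rows. We also choose a signed measure that correlates with $g$ and has little low-frequency content.

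\begin{definition}[Test Pair]
A \emph{test pair} on $\R^k$ consists of
\begin{itemize}
\item a function $g=g_+-g_-$ with $|g|\le1/2$, where $g_+$ and $g_-$ are convex and $\frac12$-Lipschitz on $\R^k$;
\item a finite signed measure $\nu$ supported in $\frac12B^k$.
\end{itemize}
\end{definition}

The next theorem turns a test pair into a lower bound. Its proof is a Fourier computation, given in Appendix~\ref{app:meta}.

\begin{theorem}
\label{thm:meta}
Let $1\le k\le d$ and let $(g,\nu)$ be a test pair on $\R^k$. Suppose that $\Delta,W,H>0$ satisfy
\begin{itemize}
\item $\int g\dd\nu-2\eps\|\nu\|_1\ge\Delta$;
\item $|\widehat\nu(\tau)|^2\le W\|\tau\|^{d-k}$ for all $\tau\neq0$;
\item $\int g(Ux-b)^2\dd\mu(x)\le H^2$ for all $U$ and $b$.
\end{itemize}
Then, with $\kappa=2^{-k}(d+1)^{-(d-k)}$,
\[
\rk_\eps(d)\ge\frac{\kappa\Delta^2}{W(H+2\eps)^2}
\qquad\text{and}\qquad
\gamma_\eps(d)^2\ge\frac{\kappa\Delta^2}{4W}.
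\]
\end{theorem}

\section{Lower Bounds}
\label{sec:lower}

We first treat $d\le3$, where an explicit finite difference is enough. We then construct test pairs for general $d$.

\subsection{Dimension at Most Three}

\begin{theorem}[Lower Bounds for $d\le3$]
\label{thm:low-small}
For $d\le2$, one has $\rk_\eps(d)=\Omega(\eps^{-2d/3})$. For $d=3$, one has $\rk_\eps(3)=\Omega(\eps^{-2}\log^2(1/\eps))$ and $\gamma_\eps(3)=\Omega(\log(1/\eps))$.
\end{theorem}

\begin{proof}
Assume that $\eps$ is small. Take $k=1$, $h=\eps^{2/3}$ and
\[
g(y)=\tfrac12\max\{h,|y|\}-\tfrac12|y|=\tfrac12\max\{h-|y|,0\}.
\]
Each copy of $g$ is bounded by $h$ and vanishes outside a slab of width $2h$. So we may take $H=O(h^{3/2})=O(\eps)$. For $0<s\le h/2$, consider the fourth difference
\[
\nu_s=\frac1s\big(\delta_{-2s}-4\delta_{-s}+6\delta_0-4\delta_s+\delta_{2s}\big).
\]
Direct calculation gives
\[
\int g\dd\nu_s=2,\qquad\|\nu_s\|_1=\frac{16}{s},\qquad
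|\widehat{\nu_s}(\tau)|=\frac{16}{s}\sin^4\frac{s\tau}{2}\le\frac{16}{s}\min\{1,|s\tau|^4\}.
\]
In particular, $\int g\dd\nu_s-2\eps\|\nu_s\|_1\ge1$ whenever $s\ge32\eps$.

For $d\le2$, take $\nu=\nu_s$ with $s=h/2$. Since $\min\{1,|s\tau|^8\}\le|s\tau|^{d-1}$, Theorem~\ref{thm:meta} applies with $\Delta=1$ and $W=256s^{d-3}$. It gives $\rk_\eps(d)=\Omega(h^{3-d}/\eps^2)=\Omega(\eps^{-2d/3})$.

For $d=3$, let $\nu$ be the sum of the $\nu_s$ over all $s\in[32\eps,h/2]$ that are powers of two. There are $J=\Theta(\log(1/\eps))$ such $s$, and we may take $\Delta=J$. Summing two geometric series,
\[
|\widehat\nu(\tau)|\le16|\tau|\sum_s\min\{|s\tau|^{-1},|s\tau|^3\}\le64|\tau|.
\]
Theorem~\ref{thm:meta} with $W=64^2$ gives both claims.
\end{proof}

\subsection{General Dimension}

To get the second condition of Theorem~\ref{thm:meta}, we make $\nu$ annihilate all polynomials of degree at most $d$. The following lemma shows that such a measure can still correlate with a difference of convex functions, and that the correlation grows linearly with $k$.

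\begin{lemma}
\label{lem:pair}
Let $1\le k\le d$, $0<h\le1/2$ and $a=hk/(1600d)$. There is a test pair $(g,\nu)$ on $\R^k$ with
\[
|g|\le a,\qquad\|\nu\|_1=1,\qquad\int g\dd\nu\ge\frac a2,\qquad|\widehat\nu(\tau)|^2\le\Big(\frac{eh\|\tau\|}{d}\Big)^{d-k}\quad(\tau\ne0).
\]
\end{lemma}

\begin{proof}
We first construct $g$. Put $r=hk/(8d)$, so that $a=r/200$. Let $y_1,\dots,y_N$ be a maximal $(r/5)$-separated subset of $rB^k$. The balls of radius $r/5$ around these points cover $rB^k$, so $N\ge5^k$. Polynomials of degree at most $k$ on $\R^k$ form a space of dimension $\binom{2k}{k}<5^k$. Hence there are weights $\lambda_i$ with
\begin{equation}
\label{eq:weights}
\sum_i|\lambda_i|=1,\qquad\sum_i\lambda_ip(y_i)=0\quad\text{whenever }\deg p\le k.
\end{equation}
Choose $\sigma_i\in\{-1,1\}$ with $\sigma_i\lambda_i=|\lambda_i|$, and define
\[
\ell_i(y)=\frac{2\ip{y_i}{y}-\|y_i\|^2}{4r},\qquad g_-=\max_i\ell_i,\qquad g_+=\max_i(\ell_i+a\sigma_i).
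\]
Both maxima are convex and $\frac12$-Lipschitz, and $g=g_+-g_-$ satisfies $|g|\le a$. For $i\ne j$,
\[
\ell_j(y_j)-\ell_i(y_j)=\frac{\|y_i-y_j\|^2}{4r}\ge\frac{r}{100}=2a.
\]
So both maxima at $y_j$ are attained by the index $j$. This gives $g(y_j)=a\sigma_j$ and $\sum_j\lambda_jg(y_j)=a$.

Next, we show that no polynomial $p$ of degree at most $d$ is within $a/2$ of $g$ on $hB^k$. Such a polynomial would satisfy $|p|\le M:=3a/2$ on $hB^k$. Fix a unit vector $u$ and write $p(thu)=\sum_jc_jt^j$. Fact~\ref{fact:bernstein} and Cauchy's estimate on the circle of radius $k/d$ give $|c_j|\le Me^k(d/k)^j$. Therefore, for $|t|\le r/h=k/(8d)$,
\[
\sum_{j>k}|c_j||t|^j\le Me^k\sum_{j>k}8^{-j}\le\frac M7.
\]
Thus on $rB^k$, the polynomial $p$ is within $3a/14$ of its degree-$k$ Taylor polynomial $p_k$ at the origin. By \eqref{eq:weights},
\[
a=\sum_j\lambda_j\big(g(y_j)-p_k(y_j)\big)\le\frac a2+\frac{3a}{14}<a,
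\]
which is a contradiction.

By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\nu$ on $hB^k$ with $\|\nu\|_1=1$ and $\int g\dd\nu\ge a/2$ that annihilates all polynomials of degree at most $d$. Subtracting from $e^{-i\ip{\tau}{y}}$ its Taylor polynomial of degree $d-1$, we get
\[
|\widehat\nu(\tau)|\le\min\Big\{1,\frac{(h\|\tau\|)^d}{d!}\Big\}\le\min\Big\{1,\Big(\frac{eh\|\tau\|}{d}\Big)^d\Big\}.
\]
The last claim follows because $\min\{1,t^{2d}\}\le t^{d-k}$ for all $t>0$.
\end{proof}

\begin{lemma}
\label{lem:k}
If $1\le k\le d$ and $10^5d\eps\le k$, then
\[
\rk_\eps(d)\ge2^{-k-5}\Big(\frac{k}{10^5d\eps}\Big)^{d-k}
\qquad\text{and}\qquad
\gamma_\eps(d)^2\ge2^{-k}\eps^2\Big(\frac{k}{10^5d\eps}\Big)^{d-k}.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:pair} with $h=12800\,d\eps/k\le1/2$, so that $a=8\eps$. Theorem~\ref{thm:meta} applies with $\Delta=2\eps$, $H=8\eps$ and $W=(eh/d)^{d-k}$. Here $\Delta^2/(H+2\eps)^2=1/25$, and
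\[
\frac{\kappa}{W}=2^{-k}\Big(\frac{d}{(d+1)eh}\Big)^{d-k}\ge2^{-k}(2eh)^{-(d-k)}\ge2^{-k}\Big(\frac{k}{10^5d\eps}\Big)^{d-k}.\qedhere
\]
\end{proof}

It remains to choose $k$.

\begin{theorem}[Lower Bounds for $d\ge4$]
\label{thm:low-large}
There is an absolute constant $c>0$ such that for all $d\ge4$ and $0<\eps\le1/4$, with $L=\log(1/\eps)$,
\[
\rk_\eps(d)\ge\Big(\frac{c}{\eps\min\{d,L\}}\Big)^{d-1}.
\]
Moreover, $\gamma_\eps(d)=\Omega(\eps^{-(d-3)/2})$.
\end{theorem}

\begin{proof}
The bound on $\gamma_\eps(d)$ is Lemma~\ref{lem:k} with $k=1$. For the rank, put $\beta=1/(10^5\eps\min\{d,L\})$. We show that $\rk_\eps(d)\ge(\beta/100)^{d-1}$. This is trivial if $\beta<1$, so assume $\beta\ge1$.

Take $k=\lceil d/L\rceil$, which is at most $d$ since $L>1$. Then $k/d\ge1/\min\{d,L\}$, so $k/(10^5d\eps)\ge\beta\ge1$ and Lemma~\ref{lem:k} applies. Also $\beta\le e^L$ and $k-1<d/L$, so $\beta^{k-1}\le e^d$. Hence
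\[
\rk_\eps(d)\ge2^{-k-5}\beta^{d-k}\ge2^{-5}(2e)^{-d}\beta^{d-1}\ge(\beta/100)^{d-1}.\qedhere
\]
\end{proof}

\begin{remark}
For fixed $d$, the choice $k=1$ gives all the orders in Theorem~\ref{thm:rank}. In that case the proof of Theorem~\ref{thm:meta} only approximates functions $\phi(\ip{u}{x})$ with $\|u\|=1$ and $\phi$ convex and $1$-Lipschitz. On $[-1,1]$, such a $\phi(y)$ is a constant plus $\E|y-b|$, where $b\in[-1,1]$ has distribution function $(1+\phi')/2$ on $(-1,1)$. So these rank lower bounds already hold for the single neurons $x\mapsto|\ip{u}{x}-b|$.
\end{remark}

\section{Upper Bounds}
\label{sec:upper}

We first build a feature map of small norm by smoothing at many scales, and then reduce its dimension.

\subsection{The Smoothing Residual}

For $f\in\F_d$, define the residual $R_\rho f=f*n_\rho-f$. The pointwise bound below is standard \cite{yns12,dbw12}; see also \cite[Claim 4.2]{kll21}. The integral bound is where we gain a factor of $\rho$ from convexity.

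\begin{lemma}
\label{lem:residual}
For $f\in\F_d$ and $0<\rho\le1$, one has $0\le R_\rho f\le\rho$ on $\R^d$, and
\[
\int_{3B}(R_\rho f)^2\dd x\le\frac d3\cdot3^dv_d\,\rho^3.
\]
\end{lemma}

\begin{proof}
The pointwise bounds follow from Jensen's inequality and the Lipschitz property. Let $D_u(x)=f(x+u)-f(x)$. Since $n_\rho$ is symmetric,
\[
R_\rho f(x)=\tfrac12\E_{u\sim n_\rho}\big[D_u(x)-D_u(x-u)\big].
\]
Fix $u$ with $\|u\|\le\rho$. Then $|D_u|\le\rho$. The balls $3B$ and $3B-u$ have equal volume, and both contain $(3-\rho)B$. Therefore
\begin{align*}
\int_{3B}\big[D_u(x)-D_u(x-u)\big]\dd x
&=\int_{3B}D_u-\int_{3B-u}D_u\\
&\le2\rho\big(\vol(3B)-\vol((3-\rho)B)\big)
\le2\rho\cdot3^dv_d\cdot\frac{d\rho}{3}.
\end{align*}
So $\int_{3B}R_\rho f\le\frac d3\,3^dv_d\rho^2$. Finally, $(R_\rho f)^2\le\rho R_\rho f$ by the pointwise bounds.
\end{proof}

\subsection{The Feature Map}

\begin{lemma}
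\label{lem:feature}
For an integer $J\ge0$, let
\[
A=3\sqrt{d\,3^d}\,\sum_{j=0}^J2^{j(d-3)/2}.
\]
There is a continuous map $\Phi$ from $B$ to the unit ball of a separable Hilbert space such that every $f\in\F_d$ has some $w$ with $\|w\|\le A$ and $\sup_{x\in B}|f(x)-\ip{w}{\Phi(x)}|\le2^{-J}$.
\end{lemma}

\begin{proof}
Let $\rho_j=2^{-j}$ and $K_j=n_{\rho_j}*n_{\rho_{j+1}}*\cdots*n_{\rho_J}$. The density $K_j$ is supported in $2\rho_jB$. By Young's inequality, $\|K_j\|_{L^2}\le\|n_{\rho_j}\|_{L^2}=(v_d\rho_j^d)^{-1/2}$.

Since $K_{j-1}=K_j*n_{\rho_{j-1}}$, we have $K_j*f-K_{j-1}*f=-K_j*R_{\rho_{j-1}}f$. Put $\phi_0=f$ and $\phi_j=-R_{\rho_{j-1}}f$ for $j\ge1$. Telescoping gives
\begin{equation}
\label{eq:telescope}
f*n_{\rho_J}=\sum_{j=0}^JK_j*\phi_j.
\end{equation}
For $x\in B$, the function $K_j(x-\cdot)$ is supported in $3B$. Define two elements of $L^2(3B)$ by
\[
\Phi_j(x)=(v_d\rho_j^d)^{1/2}K_j(x-\cdot),\qquad w_j=(v_d\rho_j^d)^{-1/2}\phi_j.
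\]
Then $\|\Phi_j(x)\|\le1$ and $(K_j*\phi_j)(x)=\ip{w_j}{\Phi_j(x)}$. We also have $\int_{3B}\phi_j^2\le9d\,3^dv_d\rho_j^3$. For $j=0$ this holds because $|f|\le3$ on $3B$, and for $j\ge1$ it follows from Lemma~\ref{lem:residual}. Hence
\[
\|w_j\|\le A_j:=3\sqrt{d\,3^d}\,2^{j(d-3)/2}.
\]
Now concatenate the scales:
\[
\Phi(x)=\big(\sqrt{A_j/A}\;\Phi_j(x)\big)_{j=0}^J,\qquad w=\big(\sqrt{A/A_j}\;w_j\big)_{j=0}^J.
\]
As $\sum_jA_j=A$, we get $\|\Phi(x)\|\le1$ and $\|w\|\le A$. The map $\Phi$ is continuous because translation is continuous in $L^2$. By \eqref{eq:telescope}, $\ip{w}{\Phi(x)}=(f*n_{\rho_J})(x)$, which is within $\rho_J$ of $f(x)$.
\end{proof}

Taking $J=\lceil\log_2(1/\eps)\rceil$ gives the upper bounds in Theorem~\ref{thm:norm}. The lower bounds come from Theorems~\ref{thm:low-small} and~\ref{thm:low-large} and from $\gamma_\eps(d)\ge3/4$. This proves Theorem~\ref{thm:norm}.

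\subsection{From Norm to Rank}

\begin{theorem}[Upper Bounds for $d\ge3$]
\label{thm:up-large}
Let $0<\eps\le1/4$ and $L=\log(1/\eps)$. Then $\rk_\eps(3)=O(\eps^{-2}L^3)$. For $d\ge4$, one has $\rk_\eps(d)\le(C/\eps)^{d-1}L$ with an absolute constant $C$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:feature} with $\eps/8<2^{-J}\le\eps/4$. Let $x_1,\dots,x_N\in B$ be an $(\eps/4)$-net with $N\le(1+8/\eps)^d$. Let $i(x)$ be the smallest index of a net point closest to $x$. Apply Corollary~\ref{cor:cp} to the vectors $\Phi(x_i)$ with
\[
m=\big\lceil4C_0^2A^2\eps^{-2}\log(1+N)\big\rceil.
\]
We get a space $V\subseteq\R^N$ of dimension less than $m$. For each $f\in\F_d$, with its vector $w$, some $v\in V$ satisfies $|v_i-\ip{w}{\Phi(x_i)}|\le\eps/2$ for all $i$. Then for $x\in B$ and $i=i(x)$,
\[
|f(x)-v_i|\le|f(x)-f(x_i)|+|f(x_i)-\ip{w}{\Phi(x_i)}|+\frac\eps2\le\eps.
\]
The functions $x\mapsto v_{i(x)}$ form a linear space. So $\rk_\eps(d)\le C_1dA^2\eps^{-2}L$ for an absolute constant $C_1$. For $d=3$ we have $A=O(L)$. For $d\ge4$, summing the geometric series gives $A\le12\sqrt{d\,3^d}\,(8/\eps)^{(d-3)/2}$. Both claims follow.
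\end{proof}

For $d\le2$, it is cheaper to keep the coarse scales exactly and compress only the fine ones. We use a discrete version of the residual, so that each scale has finite dimension.

\begin{theorem}[Upper Bounds for $d\le2$]
\label{thm:up-small}
For $d\le2$, one has $\rk_\eps(d)=O(\eps^{-2d/3})$.
\end{theorem}

\begin{proof}
Let $G_j=2^{-j}\mathbb{Z}^d\cap[-1,1]^d$, and let $I_j$ be piecewise multilinear interpolation from the grid $G_j$. It does not increase the maximum norm, and $I_jf\to f$ uniformly on the cube. For $j\ge1$, let $w_j\in\R^{G_j}$ be the restriction of $f-I_{j-1}f$ to $G_j$. Then $I_jf-I_{j-1}f=I_jw_j$.

We first bound $\|w_j\|$. Write $\rho=2^{-j}$. For $\sigma\in\{-1,0,1\}^d$, let
\[
Q_\sigma(x)=f(x+\rho\sigma)-2f(x)+f(x-\rho\sigma)\ge0.
\]
For $\sigma\neq0$, the grid $G_j$ splits into $O(2^{j(d-1)})$ progressions with step $\rho\sigma$. On each progression, the sum of $Q_\sigma$ telescopes and is at most $2\rho\sqrt d$. Since the terms are non-negative, $\sum_{x\in G_j}Q_\sigma(x)^2=O(2^{j(d-3)})$.

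For $x\in G_j$, the value $I_{j-1}f(x)$ is the average of $f(x+\rho\sigma)$ over all $\sigma$ whose support is exactly $\{i:x_i/\rho\text{ is odd}\}$. This set of vectors is symmetric, so $-w_j(x)$ is the average of $Q_\sigma(x)/2$ over it. Hence
\[
\|w_j\|=O\big(2^{-j(3-d)/2}\big).
\]

Fix an integer $t\ge0$. For each $i\ge1$, apply Corollary~\ref{cor:cp} to the standard basis of $\R^{G_{t+i}}$ with $m_i=\lceil2^{dt}/i^2\rceil$. We get a space $V_i$ of dimension at most $2^{dt}/i^2$, so $V_i=\{0\}$ for large $i$. Since $\log(1+|G_{t+i}|/m_i)=O(i)$, the $\ell_\infty$ distance from $w_{t+i}$ to $V_i$ is
\[
O\Big(2^{-(t+i)(3-d)/2}\cdot i^{3/2}\,2^{-dt/2}\Big)=O\Big(2^{-3t/2}\cdot i^{3/2}\,2^{-i(3-d)/2}\Big).
\]
These errors sum to $O(2^{-3t/2})$ because $d<3$.

Let $V$ be the sum of the range of $I_t$ and the spaces $I_{t+i}V_i$. It has dimension $O(2^{dt})$ and does not depend on $f$. The expansion $f=I_tf+\sum_{i\ge1}I_{t+i}w_{t+i}$ shows that $f$ is uniformly within $O(2^{-3t/2})$ of $V$. Taking $2^t=\Theta(\eps^{-2/3})$ completes the proof.
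\end{proof}

Theorems~\ref{thm:low-small}, \ref{thm:low-large}, \ref{thm:up-large} and~\ref{thm:up-small} together prove Theorem~\ref{thm:rank}.

\begin{remark}
The algorithms of \cite{gor24,lrs25} also depend on the size of the coefficients. An Auerbach basis of an $m$-dimensional approximating space consists of features bounded by $1$, and in it each approximant has coefficients of absolute value at most $1+\eps$. Their sum is thus $O(m)$ in absolute value. We do not obtain the constant bound on this sum that is known for $d=1$.
\end{remark}

\section{Applications}
\label{sec:app}

\subsection{Sufficient Statistics for Convex Decision Problems}

A \emph{convex decision problem} has finitely many actions $a$, with losses $\ell(a,\cdot)\in\F_d$. Call a bounded Borel map $s:B\to\R^m$ \emph{$\eps$-sufficient} if every such problem has a decision rule, possibly randomized, with the following guarantee. For every distribution $P$ on $B$, the rule sees only $\E_{x\sim P}s(x)$, and its expected loss is at most $\min_a\E_{x\sim P}\ell(a,x)+\eps$. Let $\stat_\eps(d)$ be the least such $m$.

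\begin{corollary}
\label{cor:stat}
One has $\rk_{2\eps}(d)-1\le\stat_\eps(d)\le\rk_{\eps/2}(d)$. Hence, for fixed $d$ and small $\eps$, the number $\stat_\eps(d)$ is $\eps^{-\max\{2d/3,d-1\}}$ up to logarithmic factors.
\end{corollary}

\begin{proof}
For the upper bound, let $s$ list a basis of a space that approximates $\F_d$ within $\eps/2$. Each expected loss is within $\eps/2$ of a fixed linear function of $\E_Ps$. So the action with the smallest estimate is $\eps$-optimal.

For the lower bound, suppose $m+1<\rk_{2\eps}(d)$ and let $V=\mathrm{span}\{1,s_1,\dots,s_m\}$. For some $f\in\F_d$, the closed sets $\{v\in V:|v(x)-f(x)|\le2\eps\}$, $x\in B$, have empty intersection. Point evaluations span the dual of $V$, so finitely many of these sets have bounded intersection. By compactness, finitely many of them have empty intersection.

Finite-dimensional duality now gives a finitely supported signed measure $\lambda$ that annihilates $V$, with $\|\lambda\|_1=1$ and $\int f\dd\lambda>2\eps$. Since $1\in V$, we can write $\lambda=(P-P')/2$ for two distributions $P$ and $P'$. They have the same statistics, and $\E_Pf-\E_{P'}f>4\eps$.

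Consider two actions, one with loss $f$ and one with the constant loss $(\E_Pf+\E_{P'}f)/2$. The optimal action differs between $P$ and $P'$, and the wrong one costs more than $2\eps$ extra. A rule receives the same input in both cases, so in one of them it errs with probability at least $1/2$. Thus $s$ is not $\eps$-sufficient.
\end{proof}

\subsection{Single-vector Embeddings for Multi-vector Retrieval}

Multi-vector retrieval \cite{kz20} represents a document by a set $P$ of vectors, and scores a query vector $q$ by $\max_{p\in P}\ip{q}{p}$. Dhulipala et al.\ \cite{dhj24} approximate such scores by a single inner product, using a randomized encoding whose dimension depends on the number of vectors. We consider a complementary regime, in which documents may be arbitrarily long and the guarantee holds for all pairs simultaneously.

Let $\emb_\eps(d)$ be the least $m$ for which there are maps $\alpha,\beta$ into $\R^m$, with $\alpha$ bounded and Borel, such that
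\[
\Big|\ip{\alpha(q)}{\beta(P)}-\max_{p\in P}\ip{q}{p}\Big|\le\eps
\]
for all unit vectors $q\in\R^{d+1}$ and all finite non-empty $P\subset B^{d+1}$. Averaging $\alpha$ over several query vectors approximates their average score with the same error.

\begin{corollary}
\label{cor:emb}
One has $\rk_{4\eps}(d)\le\emb_\eps(d)\le4^{d+1}\rk_{\eps/2}(d)$.
\end{corollary}

\begin{proof}
Each $f\in\F_d$ is uniformly within $\eps/2$ of a maximum of finitely many supporting affine functions $\ip{a}{x}+b$, with $\|a\|\le1$ and $|b|\le2$. Let $P$ consist of the vectors $(a,b)/\sqrt5$, and let $q_x=(x,1)/\sqrt{1+\|x\|^2}$. The maximum equals $\sqrt{5(1+\|x\|^2)}\,\max_{p\in P}\ip{q_x}{p}$. So the span of the coordinates of $x\mapsto\sqrt{1+\|x\|^2}\,\alpha(q_x)$ approximates $f$ within $(\sqrt{10}+\frac12)\eps\le4\eps$. This proves the first inequality.

For the second, take a $\frac23$-net of the unit sphere with at most $4^{d+1}$ points, and partition the sphere by nearest net point. In the cell of a net point $u$ we have $\ip{q}{u}\ge7/9>1/\sqrt2$. So $q=\ip{q}{u}(u+x)$ for some $x$ in the unit ball of $u^\perp$, and
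\[
\max_{p\in P}\ip{q}{p}=2\ip{q}{u}f_{u,P}(x),\qquad\text{where }f_{u,P}(x)=\tfrac12\max_{p\in P}\ip{u+x}{p}.
\]
After identifying $u^\perp$ with $\R^d$, the function $f_{u,P}$ belongs to $\F_d$. For each cell, take $\rk_{\eps/2}(d)$ features that approximate $\F_d$ within $\eps/2$. Multiply them by $2\ip{q}{u}$ and set them to zero outside the cell. Their concatenation is $\alpha(q)$, and the coefficients of the approximants form $\beta(P)$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:meta}}
\label{app:meta}

Throughout, $\E_U$ is the expectation over a uniformly random $k\times d$ matrix with orthonormal rows. We first bound the correlation of a single feature with a rotated and shifted test function.

\begin{lemma}
\label{lem:operator}
Let $\psi:\R^k\to\R$ be bounded, Borel and supported in $B^k$, with $|\widehat\psi(\tau)|^2\le W\|\tau\|^{d-k}$ for $\tau\ne0$. For $\phi\in L^2(\mu)$, define
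\[
T\phi(U,b)=\int\psi(Ux-b)\,\phi(x)\dd\mu(x).
\]
Then
\[
\E_U\int_{\R^k}|T\phi(U,b)|^2\dd b\le W(2\pi)^{d-k}\frac{v_k}{v_d^2}\,\|\phi\|_{L^2(\mu)}^2.
\]
\end{lemma}

\begin{proof}
Extend $\phi$ by zero outside $B$. The Fourier transform of $b\mapsto T\phi(U,b)$ is
\[
\tau\mapsto v_d^{-1}\,\widehat\psi(-\tau)\,\widehat\phi(U^\top\tau).
\]
The vector $U^\top\tau$ is uniform on the sphere of radius $\|\tau\|$ in $\R^d$. Let $S(t)$ be the average of $|\widehat\phi|^2$ over the sphere of radius $t$. By Plancherel's theorem and polar coordinates in $\R^k$,
\[
\E_U\int|T\phi|^2\dd b\le\frac{W}{(2\pi)^kv_d^2}\int_{\R^k}\|\tau\|^{d-k}S(\|\tau\|)\dd\tau
=\frac{Wkv_k}{(2\pi)^kv_d^2}\int_0^\infty t^{d-1}S(t)\dd t.
\]
By polar coordinates and Plancherel's theorem in $\R^d$,
\[
dv_d\int_0^\infty t^{d-1}S(t)\dd t=\int_{\R^d}|\widehat\phi|^2=(2\pi)^dv_d\|\phi\|_{L^2(\mu)}^2.
\]
Combine the two displays and use $k\le d$.
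\end{proof}

The next lemma covers the rank and the kernel norm at once.

\begin{lemma}
\label{lem:common}
Assume the first two conditions of Theorem~\ref{thm:meta}. Let $\Phi:B\to\ell_2$ be bounded and Borel. Suppose that for every $(U,b)$ there is $w$ with $\|w\|\le R$ and $|g(Ux-b)-\ip{w}{\Phi(x)}|\le2\eps$ for $\mu$-almost every $x$. Then
\[
R^2\int\|\Phi\|^2\dd\mu\ge\frac{\kappa\Delta^2}{W}.
\]
\end{lemma}

\begin{proof}
For $0<s\le1/2$, let $\psi=\nu*n_s$ on $\R^k$. This function is bounded and supported in $B^k$. It satisfies $\|\psi\|_{L^1}\le\|\nu\|_1$ and $|\widehat\psi|\le|\widehat\nu|$, so Lemma~\ref{lem:operator} applies. Let $T$ act on $\Phi$ coordinatewise. For each $(U,b)$ and its vector $w$,
\[
\int\Big[g(Ux-b)\,\psi(Ux-b)-2\eps|\psi(Ux-b)|\Big]\dd\mu(x)\le\ip{w}{T\Phi(U,b)}\le R\,\|T\Phi(U,b)\|.
\]
Integrate the two outer expressions over $b\in\R^k$ and average over $U$. The left one becomes $\int g\psi-2\eps\|\psi\|_{L^1}$. The right one vanishes for $\|b\|>2$. By Cauchy--Schwarz on $2B^k$ and Lemma~\ref{lem:operator},
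\[
\int g\psi-2\eps\|\nu\|_1\le R\,(2^kv_k)^{1/2}\Big(W(2\pi)^{d-k}\frac{v_k}{v_d^2}\int\|\Phi\|^2\dd\mu\Big)^{1/2}.
\]
As $s\to0$, the left side tends to $\int g\dd\nu-2\eps\|\nu\|_1\ge\Delta$. Therefore
\[
R^2\int\|\Phi\|^2\dd\mu\ge\frac{\Delta^2}{W}\cdot2^{-k}(2\pi)^{-(d-k)}\Big(\frac{v_d}{v_k}\Big)^2.
\]
Finally, log-convexity of the Gamma function gives $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$. So for $k<j\le d$,
\[
\frac{v_j}{v_{j-1}}=\sqrt\pi\,\frac{\Gamma((j+1)/2)}{\Gamma(j/2+1)}\ge\sqrt{\frac{2\pi}{j+1}}\ge\sqrt{\frac{2\pi}{d+1}}.
\]
Hence $(v_d/v_k)^2\ge(2\pi/(d+1))^{d-k}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Fix $(U,b)$ and let $f_\pm(x)=g_\pm(Ux-b)-g_-(-b)$. Both functions are convex and $\frac12$-Lipschitz, and $f_+(x)-f_-(x)=g(Ux-b)$. On $B$ we have $|f_-|\le1/2$ and $|f_+|\le|f_-|+1/2\le1$. So every copy of $g$ is the difference of two members of $\F_d$.

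Suppose that a map $\Phi$ with $\|\Phi\|\le1$ approximates $\F_d$ within $\eps$ using coefficients of norm at most $R_0$. Then Lemma~\ref{lem:common} applies with $R=2R_0$, and gives $4R_0^2\ge\kappa\Delta^2/W$. This is the bound on $\gamma_\eps(d)$.

Now suppose that a space $V$ of dimension $m$ approximates $\F_d$ within $\eps$. Each copy of $g$ is then uniformly within $2\eps$ of some $v\in V$, and $\|v\|_{L^2(\mu)}\le H+2\eps$. Let $\Phi$ list elements of $V$ that form an orthonormal basis of its image in $L^2(\mu)$. Then $\int\|\Phi\|^2\dd\mu\le m$, and $v=\ip{w}{\Phi}$ almost everywhere for some $w$ with $\|w\|=\|v\|_{L^2(\mu)}$. Lemma~\ref{lem:common} with $R=H+2\eps$ gives $m(H+2\eps)^2\ge\kappa\Delta^2/W$, which is the bound on $\rk_\eps(d)$.
\end{proof}

\end{document}
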